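# An observable pseudo-atom for partially observed diffusions on compact manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The pseudo-atom used by Borkar and Budhiraja (Stochastic Process. Appl. 112 (2004) 79) in ergodic control under partial observations is invisible to the controller. We ask whether an event determined by the observations can replace it. The answer is yes for a smooth nondegenerate diffusion on a closed connected manifold, seen in white noise through a generic smooth sensor, even a scalar one. With the control held constant, there is an observable event given which the state has *exactly* the invariant law, whatever the initial state. It attains the best minorization constant available under complete observations after a delay logarithmic in the noise level, and this order is optimal. There is also a two-valued stopping time of the observations at which the state is exactly stationary. The answer is no on $\mathbb R^d$ with bounded coefficients and sensor, and no for a generic positive continuous transition density in discrete time on compact spaces.

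## 1. Introduction

Borkar and Budhiraja (2004), continuing Borkar (2003), approach ergodic control under partial observations through the pseudo-atom of Athreya and Ney (1978) and Nummelin (1978). A minorization of the transition kernel is realized by a coin toss, and on heads the state is redrawn from a fixed law. The coin depends on the hidden state, so the controller does not see it and cannot restart when it shows heads.

This note asks whether the observations can themselves serve as the coin. Call an event $A$, determined by the observations up to time $t$, an *observable pseudo-atom* if

$$\mathbf P_x(A,\ X(t)\in dz)=s(x)\,\nu(dz)\qquad\text{for every initial state }x, \tag{1}$$

where $\nu$ is a probability measure and $\inf s>0$. A controller who waits for such an event and then discards the earlier observations has erased the initial condition exactly.

Brownian motion on the circle shows the difficulty. No finite time $T$ independent of the motion erases the initial state, because

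$$\mathbf E_x\,e^{iX(T)}=e^{ix}\,\mathbf E\,e^{-T/2}.$$

If $\cos X$ is seen without noise, one can stop when it equals $1$. If it is seen in white noise, however weak, no stopping rule works (Proposition 5.2).

Nevertheless, on a compact manifold such failures are exceptional. Take a smooth nondegenerate diffusion on a closed connected manifold, with invariant law $\mu$, observed through $dY=h(X)\,dt+\sigma\,dB$. We give a condition on $h$ that holds for every smooth embedding and for a generic smooth scalar function. Under it we prove the following for every $\sigma>0$, without auxiliary randomization.

- If the transition kernel at time $t$ dominates $\delta\mu$ with best constant $\delta$, then (1) holds with $s\equiv\delta$ and $\nu=\mu$ at time $t+C\log(e+\sigma)$. For $\delta\ge1/2$ and large $\sigma$, a time of order $\log\sigma$ is necessary (Theorem 4.1).
- For $t\ge C\log(e+\sigma)$, one observable choice between stopping at $t$ and stopping at $t+1$ gives the state the law $\mu$ from every starting point (Theorem 4.2).
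- If, in addition, some linear combination of the components of $h$ has a unique maximizer, observable pseudo-atoms exist at every time $t>0$ (Theorem 4.3).

The closest earlier results on exact forgetting let the observer see the state. They include strong stationary times (Aldous and Diaconis, 1987; for one-dimensional diffusions, Fill and Lyzinski, 2016, and Miclo, 2017), the forget time of Lovász and Winkler (1998), and the recovery of the splitting variable from a simulated path (Mykland et al., 1995). At the other extreme, Lovász and Winkler (1995) discuss rules that do not look at a finite chain, and the eigenvalue obstruction illustrated above.

Under noisy observations, the forgetting results we know are asymptotic. The strongest for our model is exponential stability of the filter (Atar and Zeitouni, 1997). The observability theories of van Handel (2009) and Kim and Mehta (2022) approximate functions of the initial state by expectations of observable quantities. Recent work on average cost uses contraction of the filter (Demirci et al., 2024) or overlap of posterior laws (Hsu, 2026). To our knowledge, no exact identity such as (1) has been published for a diffusion in white noise. Couplings of hidden states are delicate under partial observations (see the correction in Borkar, 2007), and we use none.

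The proof corrects an approximately constant transition density from both ends of the time interval, treating the backward end as a second diffusion. Each correction rejects a small set of observation paths and halves the error. Several ingredients are borrowed:

- Alternating costly corrections with free smoothing on shrinking intervals follows Lebeau and Robbiano (1995).
- Unbiased estimation of a polynomial approximant in Gaussian noise is as in Lepski et al. (1999).
- Generating new functions from squared gradients resembles saturation in bilinear control (Duca and Nersesyan, 2025).
- The transversality argument is in the manner of Aeyels (1981) and Takens (1981).

Section 2 describes the model and the condition on the sensor. Section 3 develops the correction procedure, and Section 4 gives the main results. Section 5 contains the negative results. Two proofs are deferred to the Appendix.

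## 2. The control problem

Let $S$ be a compact connected smooth Riemannian manifold without boundary, of dimension $d\ge1$. The state $X(\cdot)$ has controlled generator $\mathcal L_u=\frac12\Delta+m(\cdot,u)$, where $m(\cdot,u)$ is a smooth vector field. Any smooth nondegenerate diffusion with control in the drift has this form, with the metric defined by its diffusion matrix. An example is the model in Section 5 of Borkar and Budhiraja (2004) with smooth periodic coefficients, viewed on the torus. The observation is

$$Y(t)=\int_0^t h(X(s))\,ds+\sigma B(t), \tag{2}$$

where $h\in C^\infty(S;\mathbb R^r)$, $\sigma>0$, and $B$ is a Brownian motion independent of the initial state and the state noise. Let $\mathcal Y_t$ be the natural filtration of $Y$, and put

$$\ell=\log(e+\sigma).$$

While waiting for a pseudo-atom, the controller holds a fixed value $u_0$. We write $\mathcal L=\mathcal L_{u_0}$. Constants may depend on $S,\mathcal L,h$, but not on $\sigma$ unless we say so. The supremum norm is $\|\cdot\|$.

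The semigroup $P_t$ of $\mathcal L$ has a unique invariant law $\mu$, with smooth positive density. Its transition density $p_t(x,z)$ *with respect to $\mu$* is smooth and positive, and for some $\gamma>0$,

$$\|p_t-1\|\le Ce^{-\gamma t},\qquad t\ge1. \tag{3}$$

The trace of $P_t$ tends to infinity as $t\downarrow0$. By Lidskii's theorem and (3), some $P_t$ has an eigenvalue other than $0$ and $1$. Its eigenspace is finite-dimensional and invariant under $\mathcal L$. Hence there is a smooth complex function $f_*$ with

$$\mathcal Lf_*=-\zeta f_*,\qquad \operatorname{Re}\zeta>0,\qquad \mu(f_*)=0,\qquad\|f_*\|=1. \tag{4}$$

In particular, $\delta(t):=\min p_t$ lies in $(0,1)$. This is the largest $\delta$ such that $P_t(x,\cdot)\ge\delta\mu$ for all $x$. Even with complete observations, no event at time $t$ satisfies (1) with $\nu=\mu$ and a larger constant $s$.

A *test* on $[a,b]$ is a bounded Borel function $\chi$ of the increments of $Y$ on that interval. Its *kernel* is the function $K$ on $S^2$, defined almost everywhere, for which

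$$\mathbf E_\mu[\chi\,\phi(X(a),X(b))]=\int K\phi\,d(\mu\otimes\mu)$$

for all bounded Borel $\phi$. For a test $0\le\chi\le1$ on $[0,t]$, the Cameron–Martin formula and Pinsker's inequality give

$$\big|\mathbf E[\chi\mid X=\omega]-\mathbf E[\chi\mid X=\omega']\big|\le\frac1{2\sigma}\|h\circ\omega-h\circ\omega'\|_{L^2[0,t]}. \tag{5}$$

Thus $\mathbf E_x[\chi f(X(t))]$ is continuous in $x$ for continuous $f$. If the kernel is continuous, this expectation therefore equals $\int K(x,z)f(z)\mu(dz)$ for *every* $x$.

Write $\Gamma(f,g)=\langle\nabla f,\nabla g\rangle$. Let $\mathcal A$ be the smallest real algebra of functions that contains the constants and the components of $h$ and is closed under $\Gamma$. Our condition on the sensor is the following.

**(S)** For each $x_0\in S$ there are $w_0,w_1,\dots,w_d\in\mathcal A$ such that $w_0$ lies between two positive multiples of $\operatorname{dist}(\cdot,x_0)^2$ on $S$ and, in some smooth coordinates centred at $x_0$,

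$$w_i=x_iw_0+O(|x|^4),\qquad 1\le i\le d.$$

Suppose that a map $f$ with components in $\mathcal A$ is an immersion at $x_0$ and takes the value $f(x_0)$ nowhere else. Then (S) holds at $x_0$: use $d$ components of $f-f(x_0)$ as coordinates, and set $w_0=|f-f(x_0)|^2$ and $w_i=x_iw_0$. In particular, (S) holds if $h$ is an embedding.

The more flexible form of (S) is needed for scalar sensors. At a critical point of a scalar $h$, every element of $\mathcal A$ has zero differential.

**Proposition 2.1.** *For every $S$, $\mathcal L$ and $r\ge1$, there is a residual set of $h\in C^\infty(S;\mathbb R^r)$ for which (S) holds and the first component of $h$ has a unique maximizer.*

The proof is in the Appendix.

## 3. From approximate to exact kernels

Assume (S) throughout this section. The time reversal of the stationary diffusion has generator $\frac12\Delta+m^*$ for a smooth vector field $m^*$. Let $\bar X$ be the diffusion on $\bar S=S^2$ whose components are independent, the first a forward diffusion and the second a reversed one. Give it the sensor $\bar h(x,z)=(h(x),h(z))$ and an observation $\bar Y$ as in (2). Bars will denote objects attached to this system.

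If $f\in\mathcal A$, then both $f(x)$ and $f(z)$ belong to $\bar{\mathcal A}$. The semigroup is

$$\bar P_tK(x,z)=\iint p_t(x,x')K(x',z')p_t(z',z)\,\mu(dx')\mu(dz'). \tag{6}$$

We use the gradient estimate for smooth elliptic diffusions on compact manifolds (see Elworthy and Li, 1994): for bounded Borel $K$,

$$\operatorname{Lip}(\bar P_tK)\le Ct^{-1/2}\|K\|,\qquad 0<t\le1. \tag{7}$$

For smooth $\phi$, Itô's formula and the exponential martingale inequality give

$$\sup_\xi\bar{\mathbf P}_\xi\Big(\sup_{s\le t}|\phi(\bar X(s))-\phi(\xi)|>t^{1/4}\Big)\le C_\phi\exp(-c_\phi t^{-1/2}),\qquad 0<t\le1. \tag{8}$$

**Lemma 3.1.** *Let $t>2\tau$, and let $\chi$ be a test on $[\tau,t-\tau]$ with bounded kernel $K$. Let $A\in\bar{\mathcal Y}_\tau$, and evaluate $I_A$ on the path $s\mapsto(Y(s),\,Y(t)-Y(t-s))$. Then the test $\chi I_A$ on $[0,t]$ has kernel*

$$\xi\mapsto\bar{\mathbf E}_\xi[I_AK(\bar X(\tau))].$$

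**Proof.** Let $G_1$ be a bounded functional of $(X(s),Y(s))_{s\le\tau}$, and $G_2$ one of $(X(t-s),Y(t)-Y(t-s))_{s\le\tau}$. By the Markov property,

$$\mathbf E_\mu[G_1\chi G_2]=\iint\mathbf E_\mu[G_1\mid X(\tau)=x]\,K(x,z)\,\mathbf E_\mu[G_2\mid X(t-\tau)=z]\,\mu(dx)\mu(dz).$$

The right side equals $\bar{\mathbf E}_{\mu\otimes\mu}[G_1G_2K(\bar X(\tau))]$. A monotone class argument replaces $G_1G_2$ by $I_A\,\phi(\bar X(0))$. $\square$

The next three lemmas construct an estimator of a rapidly varying function of $\bar X(0)$. For a polynomial $G$, let $\|G\|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative.

**Lemma 3.2.** *There are a finite vector $F$ of elements of $\bar{\mathcal A}$ and a constant $C_1\ge1$ with the following property. Let $0<\varepsilon<1$, let $\rho>0$ be sufficiently small in terms of $\varepsilon$, and put $D=C_1\rho^{-5/3}\log(1/\rho)$. For every $g:\bar S\to[-1,1]$ with $\operatorname{Lip}(g)\le\varepsilon/\rho$, there is a real polynomial $G$ with $\deg G\le D$, $\|G\|_1\le e^D$ and*

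$$|G(y)-g(\xi)|\le C_1\varepsilon\qquad\text{whenever }|y-F(\xi)|\le\rho^{10}. \tag{9}$$

**Proof.** *Step 1: locating the state.* For $x_0\in S$, take the functions in (S). Write $w=(w_1,\dots,w_d)$ and $\psi=w/w_0$, with $\psi(x_0)=0$. Then $|\psi|\le Cw_0^{1/2}$ on $S$, and the Jacobian of $\psi$ in the given coordinates is $I+O(|x|)$. On some open neighbourhood $O(x_0)$ we therefore have

$$\operatorname{dist}(x,x')\le C|\psi(x)-\psi(x')|.$$

Cover $S$ by finitely many of these neighbourhoods. The pairs that lie in no common neighbourhood form a compact set off the diagonal. By (S), finitely many elements of $\mathcal A$ separate all such pairs. Let $f$ list these elements and all the $w_i$ belonging to the cover, and put $F(x,z)=(f(x),f(z))$.

Set $R=\rho^{1/3}$. The identity

$$w_0(x)(\psi(x)-\psi(x'))=w(x)-w(x')-\psi(x')(w_0(x)-w_0(x'))$$

and the choice of $f$ show that

$$\operatorname{dist}(x,x')\le CR^{-2}|f(x)-f(x')|,$$

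except possibly when $x,x'$ lie in a common $O(x_0)$ and $w_0\le R^2$ at both. For these pairs we use

$$\Phi_0=\frac{R^2}{w_0+R^2},\qquad \Phi=\frac{R\,w}{(w_0+\rho^2)(w_0+R^2)}.$$

Both are bounded on $S$, uniformly in $\rho$. Where $w_0\le R^2$, we have $\Phi_0\ge1/2$ and

$$|\psi-R\Phi/\Phi_0|=\frac{|\psi|\rho^2}{w_0+\rho^2}\le C\rho.$$

The remaining pairs thus satisfy

$$\operatorname{dist}(x,x')\le C\rho+CR\big(|\Phi_0(x)-\Phi_0(x')|+|\Phi(x)-\Phi(x')|\big).$$

Let $\phi_1,\dots,\phi_n$ list the components of $f$ and of all the $(\Phi_0,\Phi)$, each taken as a function of either coordinate of $\bar S$. The number $n$ is independent of $\rho$. Put $\kappa_i=\rho^{-5/3}$ for the components of $f$ and $\kappa_i=\rho^{-2/3}$ for the others. With $J=(\kappa_i\phi_i)_{i\le n}$, we have shown that

$$\operatorname{dist}(\xi,\xi')\le C\rho\,(1+|J(\xi)-J(\xi')|). \tag{10}$$

*Step 2: removing the denominators.* Fix $M\ge2+\max\|w_0\|$, the maximum being over the cover. For $a\in\{\rho,R\}$, let $l$ be the decreasing affine map from $[a^2/2,M]$ onto $[-1,1]$. The Chebyshev polynomial $\mathrm T_k$ satisfies $\mathrm T_k(l(0))\ge\frac12e^{cka}$. Hence the polynomial

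$$\frac1u\Big(1-\frac{\mathrm T_k(l(u))}{\mathrm T_k(l(0))}\Big)$$

approximates $1/u$ on that interval within $4a^{-2}e^{-cka}$. Its coefficient norm is at most $C^k$. Take $k=\lceil C\rho^{-1}\log(1/\rho)\rceil$, so that the error is at most $\rho^{10}$.

For $w$ bounded and $w_0\ge-\rho^2/2$, the rational expressions $\Phi_0,\Phi$ have derivatives $O(\rho^{-5})$ in $(w_0,w)$. We thus obtain polynomials $\tilde\phi_i$ with

$$|\tilde\phi_i(y)-\phi_i(\xi)|\le\rho^2\qquad\text{whenever }|y-F(\xi)|\le\rho^{10}.$$

They satisfy $\deg\tilde\phi_i\le n_i$ and $\|\tilde\phi_i\|_1\le e^{Cn_i}$. Here $n_i=1$ for the components of $f$, and $n_i=C\rho^{-1}\log(1/\rho)$ otherwise. In both cases $\kappa_in_i\le C\rho^{-5/3}\log(1/\rho)$.

*Step 3: approximating $g$.* With $C$ as in (10), define on $\mathbb R^n$

$$\tilde g(v)=\min\Big\{1,\ \inf_\xi\big[g(\xi)+C\varepsilon|v-J(\xi)|\big]\Big\}.$$

This function takes values in $[-1,1]$, is $C\varepsilon$-Lipschitz, and satisfies $\|\tilde g\circ J-g\|\le C\varepsilon$. For small $\rho$ it equals $1$ outside the ball of radius $\rho^{-2}$.

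Convolve $\tilde g$ with a fixed real Schwartz function of integral one whose Fourier transform is supported in $[-1,1]^n$. This changes $\tilde g$ by at most $C\varepsilon$. The result has the form $\int e^{i\omega\cdot v}\nu(d\omega)$, where $\nu$ is a complex measure on $[-1,1]^n$ of total variation at most $C\rho^{-2n}$.

Substitute $v_j=\kappa_j\tilde\phi_j(y)$. For $y$ as in (9), we have $|v-J(\xi)|\le1$ and $|v_j|\le C_2\kappa_j$, with $C_2\ge1$. Replace each factor $e^{i\omega_jv_j}$ by its Taylor polynomial of degree $\lceil e^2C_2\kappa_j\rceil$. The error in each factor is at most $\exp(-\rho^{-2/3})$, so the error in the integral is at most $\varepsilon$ for small $\rho$.

Let $G$ be the real part of the resulting polynomial. It satisfies (9). Both $\deg G$ and $\log\|G\|_1$ are at most $C\sum_j\kappa_jn_j+C\log(1/\rho)$, which is at most $D$ for a suitable $C_1$. $\square$

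**Lemma 3.3.** *For each $f\in\bar{\mathcal A}$ there is an integer $\beta\ge1$ with the following property. For every integer $N\ge\beta$, there is a polynomial $q$ in finitely many of the variables $\bar h_i(\bar X(s))$, $0\le s\le1/N$, such that*

$$\deg q\le\beta,\qquad\|q\|_1\le N^\beta,\qquad\sup_\xi\bar{\mathbf P}_\xi(|q-f(\xi)|>1/N)\le e^{-N}.$$

This is proved in the Appendix by iterating realized quadratic variations.

**Lemma 3.4.** *For each $\theta\in(0,1)$ there is $C_\theta$ such that the following holds for all $\sigma>0$ and $0<t\le1$. If $g:\bar S\to[-1,1]$ has $\operatorname{Lip}(g)\le t^{-1/2}$, there is a test $H$ of $\bar Y$ on $[0,t/2]$ with*

$$\sup_\xi\bar{\mathbf E}_\xi\big|\bar{\mathbf E}[H\mid\bar X]-g(\xi)\big|\le\theta,\qquad\|H\|\le\exp(C_\theta\,\ell\,t^{-6/7}). \tag{11}$$

**Proof.** Take $\varepsilon=\theta/(2C_1)$ and $\rho=c_\theta\sqrt t$, where $c_\theta\le\varepsilon$ is sufficiently small. Let $G$ and $D$ be given by Lemma 3.2. Put $N=\lceil\rho^{-11}\rceil$. Let $q$ be the vector of polynomials given by Lemma 3.3 for the components of $F$, with a common $\beta$.

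Divide time into cells of length $\eta=N^{-4\beta-8}$. Replace each variable in $q$ by its average over the cell containing its time, and denote the vector of these averages by $\vartheta$. All cells used lie in $[0,2/N]\subset[0,t/2]$.

By (8) and a union bound, outside an event of probability at most $e^{-N}$, no variable changes by more than $2N^{-\beta-2}$. Thus $|q(\vartheta)-F(\xi)|\le C/N\le\rho^{10}$ with probability at least $1-Ce^{-N}$.

The polynomial $\Pi=G\circ q$ has degree at most $\beta D$ and coefficient norm at most $e^DN^{\beta D}$. Hence $|\Pi(\vartheta)|\le\exp(CD\log N)$ always. Since $D\log N=o(N)$ as $\rho\to0$, (9) gives

$$\sup_\xi\bar{\mathbf E}_\xi|\Pi(\vartheta)-g(\xi)|\le3\theta/4.$$

The increments of $\bar Y$ over the cells, divided by $\eta$, form the vector $\hat\vartheta=\vartheta+\sigma\eta^{-1/2}W$, where $W$ is standard normal and independent of $\bar X$. Let $W'$ be an independent copy of $W$, and let $\mathbf E'$ integrate over it. Define the real statistic

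$$\tilde H=\mathbf E'\,\Pi(\hat\vartheta+i\sigma\eta^{-1/2}W').$$

All positive integer powers of $W_j+iW_j'$ have mean zero, so $\bar{\mathbf E}[\tilde H\mid\bar X]=\Pi(\vartheta)$. By Hölder's inequality, a monomial of degree $k$ in the shifted variables has conditional $L^2$ norm at most $(C+C\sigma\sqrt{k/\eta})^k$. Therefore

$$\bar{\mathbf E}[\tilde H^2\mid\bar X]\le\Lambda:=\exp\big(CD(\ell+\log N)\big).$$

Set $H=\tilde H\,I\{|\tilde H|\le4\Lambda/\theta\}$. The truncation changes the conditional mean by at most $\theta/4$. Finally,

$$D(\ell+\log N)\le C\ell\rho^{-5/3}\log^2(1/\rho)\le C_\theta\ell t^{-6/7}.\qquad\square$$

Two features of (11) matter. The exponent $6/7$ is less than one. Also, the approximation is conditional on the whole hidden path, so $H$ can be multiplied by any bounded function of the final state without bringing $\|H\|$ into the error.

**Proposition 3.1.** *For $M\ge1$ and $0<a\le1$ there is $C_0=C_0(M,a)$ with the following property. Let $\tau\ge a\ell$ and $0<\varepsilon<e^{-C_0\ell}$. Let $K,Q$ be Borel functions on $\bar S$ with*

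$$M^{-1}\le Q\le M,\qquad\|K-Q\|\le\varepsilon.$$

*Then for every $\alpha\in(0,\,1-e^{C_0\ell}\varepsilon]$ there is $A\in\bar{\mathcal Y}_\tau$ such that*

$$\bar{\mathbf E}_\xi[I_AK(\bar X(\tau))]=\alpha\,\bar P_\tau Q(\xi)\qquad\text{for all }\xi\in\bar S.$$

**Proof.** We take $C_0\ge\log(2M)$. For $j\ge0$ put

$$t_j=\frac a9\Big(1+\frac j\ell\Big)^{-9/8},\qquad s_j=\sum_{i<j}t_i,\qquad\varepsilon_j=2^{-j}\varepsilon,\qquad Q_j=\bar P_{s_j}Q.$$

Note that $s_j\le a(1+8\ell)/9\le\tau$. Starting from $K_0=K$, we construct functions $K_j$, events $A_j\in\bar{\mathcal Y}_{t_j}$ and positive numbers $\alpha_j$ with product $\alpha$ such that

$$\|K_j-Q_j\|\le\varepsilon_j,\qquad\bar{\mathbf E}_\xi[I_{A_j}K_j(\bar X(t_j))]=\alpha_jK_{j+1}(\xi). \tag{12}$$

Suppose that $K_j$ satisfies the first relation. Then $1/(2M)\le K_j\le2M$. Define

$$g_j=\frac{\bar P_{t_j}(K_j-Q_j)}{\bar P_{t_j}K_j},\qquad\text{so that}\qquad(1-g_j)\bar P_{t_j}K_j=Q_{j+1}.$$

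By (7), there is $C_M\ge1$ with $\|g_j\|\le C_M\varepsilon_j$ and $\operatorname{Lip}(g_j)\le C_M\varepsilon_jt_j^{-1/2}$. Apply Lemma 3.4 to $g_j/(C_M\varepsilon_j)$ with $\theta=1/(8MC_M)$. After rescaling, we get a test $H_j$ on $[0,t_j/2]$ with

$$\sup_\xi\bar{\mathbf E}_\xi\big|\bar{\mathbf E}[H_j\mid\bar X]-g_j(\xi)\big|\le\frac{\varepsilon_j}{8M},\qquad\|H_j\|\le b_j:=C_M\varepsilon_j\exp(C_\theta\ell t_j^{-6/7}).$$

The numbers $b_j$ are known in advance. Since $\frac98\cdot\frac67=\frac{27}{28}<1$, Young's inequality gives

$$C_\theta\ell t_j^{-6/7}\le C(M,a)\,\ell+\tfrac12j\log2.$$

We can thus fix $C_0$ so that $\sum_jb_j\le e^{C_0\ell}\varepsilon<1$. Then $\alpha\le\prod_j(1+b_j)^{-1}$. Take $\alpha_j=(1+b_j)^{-1}$ for $j\ge1$, and choose $0<\alpha_0\le(1+b_0)^{-1}$ to make the product equal to $\alpha$. For every $j$ we have $0\le\alpha_j(1-H_j)\le1$.

To turn this acceptance probability into an event, let $U_j$ be the fractional part of $k_j(\bar Y_1(t_j)-\bar Y_1(t_j/2))$. Given $\bar X$ and the observations on $[0,t_j/2]$, this is a normal variable modulo one. As $k_j\to\infty$, its law tends to the uniform law in total variation, uniformly in the mean. For large $k_j$, the event $A_j=\{U_j<\alpha_j(1-H_j)\}$ therefore satisfies

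$$\big|\alpha_j^{-1}\bar{\mathbf P}(A_j\mid\bar X)-1+\bar{\mathbf E}[H_j\mid\bar X]\big|\le\frac{\varepsilon_j}{8M}.$$

Define $K_{j+1}$ by the second relation in (12). Then

$$|K_{j+1}(\xi)-Q_{j+1}(\xi)|\le2M\,\bar{\mathbf E}_\xi\big|\alpha_j^{-1}\bar{\mathbf P}(A_j\mid\bar X)-1+g_j(\xi)\big|\le\varepsilon_j/2,$$

which completes the induction.

Shift $A_j$ to the interval $[\tau-s_{j+1},\tau-s_j]$, and let $A$ be the intersection of all the shifted events. The Markov property and (12) give

$$\bar{\mathbf E}_\xi[I_{A_0\cap\dots\cap A_{j-1}}K(\bar X(\tau))]=\alpha_0\cdots\alpha_{j-1}\,\bar P_{\tau-s_j}K_j(\xi).$$

Since $\|\bar P_{\tau-s_j}K_j-\bar P_\tau Q\|\le\varepsilon_j$, the result follows on letting $j\to\infty$. $\square$

## 4. Main results

We remain in the setting of Section 2, with the control held at $u_0$.

**Theorem 4.1.** (i) *Assume (S). There is $C$ such that for all $\sigma>0$, $t>0$ and $t'\ge t+C\log(e+\sigma)$, some $A\in\mathcal Y_{t'}$ satisfies*

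$$\mathbf P_x(A,\ X(t')\in dz)=\delta(t)\,\mu(dz)\qquad\text{for all }x\in S. \tag{13}$$

(ii) *For any smooth $h$ there is $c>0$ such that, for all sufficiently large $\sigma$, an event $A\in\mathcal Y_{t'}$ can satisfy (13) with a constant $\delta\ge1/2$ in place of $\delta(t)$ only if $t'\ge c\log\sigma$.*

**Proof.** (i) Let $C_0=C_0(2,1)$ and $s=t'-t-2\ell$. We have

$$p_{t+s}(x,z)-1=\int(p_t(x,y)-\delta(t))(p_s(y,z)-1)\,\mu(dy).$$

If $C$ is large enough, (3) gives

$$\|p_{t+s}-1\|\le\varepsilon:=(1-\delta(t))e^{-C_0\ell}.$$

Apply Proposition 3.1 with $\tau=\ell$, $K=p_{t+s}$, $Q=1$ and $\alpha=\delta(t)$. Lemma 3.1, with $\chi=1$, yields an event in $\mathcal Y_{t'}$ with constant kernel $\delta(t)$. By the remark after (5), this gives (13) for every $x$.

(ii) By (5), $\mathbf P(A\mid X)$ differs from its mean $\delta$ by at most $\|h\|\sqrt{t'}/\sigma$. Take $f_*$ from (4) and $x$ with $|f_*(x)|=1$. Since $\mathbf E_x[I_Af_*(X(t'))]=\delta\mu(f_*)=0$, we obtain

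$$\tfrac12e^{-t'\operatorname{Re}\zeta}\le\delta\,|P_{t'}f_*(x)|\le\|h\|\sqrt{t'}/\sigma.$$

Hence $\sigma\le2\|h\|e^{(1+\operatorname{Re}\zeta)t'}$, which gives the bound. $\square$

Apply the event in (13) to consecutive blocks of length $t'$. Let $T_1<T_2<\cdots$ be the ends of the blocks on which it occurs. These are stopping times of the observations.

**Corollary 4.1.** *Assume (S). Under any initial law, the variables*

$$X(0),\ T_1,\ X(T_1),\ T_2-T_1,\ X(T_2),\ \dots$$

*are independent. Each $X(T_i)$ has law $\mu$, and each waiting time is $t'$ times a geometric variable with parameter $\delta(t)$.*

**Proof.** Given the entire past at its start, a block succeeds with probability $\delta(t)$, and on success ends with law $\mu$. Multiply these conditional laws over successive blocks. $\square$

Suppose the controller holds $u_0$ until $T_1$, and then applies any fixed admissible control law to the later observation increments. The joint law of $T_1$ and the subsequent state–control process is then the same for all initial laws. For a bounded running cost $k$, the discounted costs from any two initial laws differ by at most $2\|k\|t'/\delta(t)$, at every discount rate. This is the kind of cancellation sought in Section 3 of Borkar and Budhiraja (2004). Here it holds for controls that restart, and at a time the controller can see.

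If the stopped state need not be independent of the stopping time, one binary decision suffices.

**Theorem 4.2.** *Assume (S). There is $C$ such that for all $\sigma>0$ and $t\ge C\log(e+\sigma)$, there is a $\mathcal Y_t$-measurable time $T\in\{t,t+1\}$ for which $X(T)$ has law $\mu$ under every initial law.*

**Proof.** Let $C_0=C_0(2,1)$ and $s=t-2\ell$, and put

$$K=p_s,\qquad Q=1-2\sum_{j\ge1}(p_{s+j}-1).$$

For large $C$, (3) gives $1/2\le Q\le2$ and $\|K-Q\|\le\frac12e^{-C_0\ell}$. Use Proposition 3.1 with $\tau=\ell$ and $\alpha=1/2$. By Lemma 3.1 and (6), there is $A\in\mathcal Y_t$ with the continuous kernel

$$K_A=\tfrac12-\sum_{j\ge1}(p_{t+j}-1).$$

Set $T=t$ on $A$ and $T=t+1$ otherwise. Under $\mathbf P_x$, the density of $X(T)$ with respect to $\mu$ is

$$p_{t+1}(x,z)+K_A(x,z)-\int K_A(x,y)p_1(y,z)\,\mu(dy).$$

The last two terms telescope to $1-p_{t+1}(x,z)$, so the density is $1$. $\square$

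The general form (1) needs no waiting at all.

**Theorem 4.3.** *Assume (S), and suppose that $v\cdot h$ has a unique maximizer $x_0$ for some unit vector $v$. For all $\sigma>0$ and $t>0$ there are $A\in\mathcal Y_t$ and $c=c(\sigma,t)>0$ such that*

$$\mathbf P_x(A,\ X(t)\in dz)=c\,p_{t/2}(x,x_0)\,p_{t/2}(x_0,z)\,\mu(dz)\qquad\text{for all }x\in S.$$

**Proof.** Put $s=t/4$. For $0<\eta<s$ and $R>0$, consider the test on $[0,2s]$ given by

$$\chi=I\{v\cdot(Y(s+\eta)-Y(s))>R\}.$$

Let $\vartheta$ be the average of $v\cdot h(X)$ over $[s,s+\eta]$, and let $\mathcal N$ be the standard normal upper tail. As $\eta\downarrow0$, Mills' ratio gives

$$\frac{\mathbf E[\chi\mid X]}{\mathcal N(R/(\sigma\sqrt\eta))}=\frac{\mathcal N((R-\eta\vartheta)/(\sigma\sqrt\eta))}{\mathcal N(R/(\sigma\sqrt\eta))}=e^{R\vartheta/\sigma^2}+o(1),$$

uniformly over paths. By the Markov property at $s$ and $s+\eta$, a positive multiple of the kernel of $\chi$ converges uniformly to

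$$\int p_s(x,y)p_s(y,z)\,\mu_R(dy),$$

where $\mu_R$ is the probability measure proportional to $e^{Rv\cdot h/\sigma^2}\mu$. As $R\to\infty$, this converges uniformly to $Q(x,z)=p_s(x,x_0)p_s(x_0,z)$.

The function $Q$ is continuous and positive. Choose $R$ and then $\eta$ so that a positive multiple $K$ of the kernel of $\chi$ is close enough to $Q$ for Proposition 3.1, with $\tau=s$ and $a=\min(1,s/\ell)$. Place $\chi$ on $[s,3s]$ and apply Lemma 3.1. By (6), $\bar P_sQ(x,z)=p_{2s}(x,x_0)p_{2s}(x_0,z)$, as required. $\square$

**Remark.** (i) The hypotheses of all three theorems hold generically, by Proposition 2.1. They also hold for every embedding: take $x_0$ maximizing $|h|$, and $v=h(x_0)/|h(x_0)|$.

(ii) The conditioning in (13) is on the event $A$ alone. We do not assert that the filter, which retains the whole observation path, forgets in finite time.

(iii) The construction uses exact knowledge of the model and infinitely many shrinking time intervals. We make no claim about its computational cost, and do not claim that (S) is necessary.

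## 5. Models without an observable pseudo-atom

In this section we allow the *wide sense* controls of Borkar and Budhiraja (2004), and treat the decision to stop as a component of the control. Thus a *rule* is a joint law of the observations $Y$, the control $Z$ and a time $T$ under a reference measure $\mathbf P^0$. Under $\mathbf P^0$:

- the observations are pure noise;
- future observation noise is independent of the past observations, controls and stopping decisions;
- $(Y,Z,T)$ is independent of the initial state and the state noise.

The law $\mathbf P_x$ is obtained through the usual likelihood ratio $\Lambda_t$.

A rule *erases the initial state* if $T$ is finite $\mathbf P_x$-a.s. and the law of $X(T)$ is the same, for all $x$. Repeating an observable pseudo-atom until it succeeds gives such a rule with $\sup_x\mathbf E_xT<\infty$.

**Proposition 5.1.** *Consider the controlled diffusion on $\mathbb R^d$ in Section 5 of Borkar and Budhiraja (2004), with bounded drift, diffusion matrix and sensor, and unit observation noise. No rule erases the initial state, whether or not the Liapunov conditions there hold.*

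**Proof.** Suppose that some rule does. Choose $t$ with $\mathbf P^0(T\le t)=\varepsilon>0$. By the Cauchy–Schwarz inequality,

$$\varepsilon^2\le\mathbf P_x(T\le t)\,\mathbf E^0[\Lambda_t^{-1}]\le\mathbf P_x(T\le t)\,e^{\|h\|^2t}.$$

So $\mathbf P_x(T\le t)\ge c>0$ for all $x$. Since the coefficients are bounded, there is $R$ with $\mathbf P_x(\sup_{s\le t}|X(s)-x|>R)\le c/2$ for all $x$. The common law of $X(T)$ then gives mass at least $c/2$ to every closed ball of radius $R$, which is impossible. $\square$

**Proposition 5.2.** *For Brownian motion on $\mathbb R/2\pi\mathbb Z$, observed through (2) with $h=\cos$ and any $\sigma>0$, no rule erases the initial state.*

**Proof.** Take a rule with $T$ a.s. finite, and let $\tau$ be the hitting time of $\{0,\pi\}$. Replacing $X$ by $-X$ after $\tau$ preserves its joint law with $(Y,T)$. Hence

$$\mathbf E_x[\sin X(T)]=\mathbf E_x[\sin X(T);\ T<\tau].$$

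Choose $t$ with $\mathbf P^0(T\le t)>0$. For $x=\pm\pi/2$, the event $\{T\le t<\tau\}$ has positive reference probability by independence, and hence positive probability under $\mathbf P_x$. The expectation is therefore positive at $\pi/2$ and negative at $-\pi/2$. $\square$

Finally, consider the discrete time model of Borkar and Budhiraja (2004) on compact spaces. Let $S$ be as in Section 2, with volume measure $\lambda$. Let $U,W$ be compact metric spaces, and let $\eta$ be a probability measure on $W$. From state $x$ under control $u$, the next state and observation have law $\varphi(x,u,z,y)\lambda(dz)\eta(dy)$. Let $\mathcal K$ be the space of strictly positive continuous densities of this kind, with the uniform metric. It is open in a complete metric space, and so is a Baire space.

**Proposition 5.3.** *For $\varphi$ in a residual subset of $\mathcal K$, no rule with $\sup_x\mathbf E_xT<\infty$ erases the initial state.*

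**Proof.** The rules $\Psi$ form a compact set of laws on $(W\times U\times\{0,1\})^\infty$, since their defining independence conditions pass to weak limits. Put

$$M_{u,y}f(x)=\int\varphi(x,u,z,y)f(z)\,\lambda(dz).$$

For $f\in C(S)$,

$$\mathbf E_x[f(X_n);\,T=n]=\int I\{T=n\}\,M_{Z_0,Y_1}\cdots M_{Z_{n-1},Y_n}f(x)\,d\Psi. \tag{14}$$

This is jointly continuous in $(\varphi,\Psi)$. Hence $\mathbf E_xT$ is lower semicontinuous. By Markov's inequality, $\mathbf E_xf(X_T)$ is continuous on the set where $\mathbf E_xT\le N$. Compactness now shows that the set $\mathcal K_N$ of densities admitting an erasing rule with $\sup_x\mathbf E_xT\le N$ is closed.

It remains to show that $\mathcal K_N$ has empty interior. Given $\varphi$, compose it in $z$ with a continuous map near the identity that collapses a small ball $O$ to a point, and renormalize. This gives a nearby $\varphi_0\in\mathcal K$ that is constant in $z$ on $O$.

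Choose a continuous $f$ supported in $O$ with $\int f\,d\lambda=0$ and $\int f^2d\lambda=1$. For small $\varepsilon>0$, the density $\varphi_0+\varepsilon f(x)f(z)$ belongs to $\mathcal K$ and satisfies $M_{u,y}f=\varepsilon f$ for all $u,y$. For any rule with finite $T$, (14) gives

$$\mathbf E_xf(X_T)=f(x)\sum_{n\ge0}\varepsilon^n\Psi(T=n).$$

The sum is positive and $f$ is not constant, so this density lies in no $\mathcal K_N$. $\square$

## Appendix A

**Proof of Lemma 3.3.** The constants and the components of $\bar h$ have the stated property. It is preserved by linear combinations and products, as one sees by using the polynomials of index $N^2$ for the terms or factors. By polarization, it remains to pass from $f$ to $\Gamma(f,f)$.

Put $\tau=N^{-8}$ and $\eta=N^{-28}$, and consider

$$V=\frac1\tau\sum_{j=1}^{\tau/\eta}\big(f(\bar X(j\eta))-f(\bar X((j-1)\eta))\big)^2.$$

Let $R_s=f(\bar X(s))-f(\bar X(\eta\lfloor s/\eta\rfloor))$, and let $M$ be the martingale part of $f(\bar X)$. By Itô's formula,

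$$V=\frac1\tau\int_0^\tau\Gamma(f,f)(\bar X(s))\,ds+\frac2\tau\int_0^\tau R_s\,\bar{\mathcal L}f(\bar X(s))\,ds+\frac2\tau\int_0^\tau R_s\,dM_s.$$

By (8), outside an event of probability at most $Ce^{-cN^2}$, the first term is within $N^{-2}$ of $\Gamma(f,f)(\xi)$ and $\sup_{s\le\tau}|R_s|\le N^{-7}$. In that case the second term is $O(N^{-7})$, and the third has quadratic variation $O(N^{-6})$. The exponential martingale inequality gives

$$\sup_\xi\bar{\mathbf P}_\xi\big(|V-\Gamma(f,f)(\xi)|>CN^{-2}\big)\le Ce^{-cN^2}.$$

Now replace each $f(\bar X(j\eta))$ by the polynomial of index $N^{30}$ for $f$, shifted to time $j\eta$. By the Markov property, this changes $V$ by at most $C\eta^{-1}N^{-30}=CN^{-2}$, outside an event of probability at most $(N^{20}+1)\exp(-N^{30})$.

The resulting polynomial has degree at most $2\beta$ and coefficient norm at most $4N^{28+60\beta}$. It uses only times up to $N^{-8}+N^{-30}$. Enlarging $\beta$ gives all the required bounds. $\square$

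**Proof of Proposition 2.1.** Additional components only enlarge $\mathcal A$, so we may take $r=1$. Generically $h$ is a Morse function with distinct critical values, and so has a unique maximizer. Define

$$f_0=h,\qquad f_{k+1}=\Gamma(h,f_k),\qquad f=(f_0,\dots,f_{2d}),\qquad v=\nabla h.$$

*Noncritical points.* In local coordinates, induction gives, for $k\ge1$,

$$df_k=2D^{k+1}h[v,\dots,v,\cdot\,]+\cdots,\qquad f_{k+1}=2D^{k+1}h[v,\dots,v]+\cdots.$$

The omitted terms involve derivatives of $h$ of order at most $k$. Also $f_1=|v|^2$. By this triangular structure, both $f$ and $(df_1,\dots,df_{2d})$ are submersive functions of the jet of $h$ wherever $v\ne0$.

The $2d\times d$ matrices of rank less than $d$ form finitely many submanifolds of codimension at least $d+1$. The condition $f(x)=f(x')$, with $v(x)\ne0$ and $x\ne x'$, has codimension $2d+1$ in the space of pairs of jets. The jet and multijet transversality theorems (Golubitsky and Guillemin, 1973, Chapter II, Theorems 4.9 and 4.13) say that transversality to each such submanifold holds on a residual set. The codimensions exceed $\dim S$ and $\dim S^2$, respectively, so transversality means avoidance.

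Generically, then, $f$ is an immersion at every noncritical $x_0$ and takes the value $f(x_0)$ nowhere else. As noted in Section 2, this gives (S) at $x_0$.

*Critical points.* At a critical point $x_0$, take

$$w_0=\Gamma(h,h)+(h-h(x_0))^2.$$

This is comparable to $\operatorname{dist}(\cdot,x_0)^2$, because $h$ is Morse with distinct critical values. In suitable normal coordinates,

$$h=h(x_0)+\frac12\sum_i\lambda_ix_i^2+\sum_{|\alpha|=3}c_\alpha x^\alpha+O(|x|^4),\qquad\lambda_i\ne0,$$

where $\alpha$ runs over multi-indices.

Require, at each critical point, that the numbers $\alpha\cdot\lambda$ with $|\alpha|=3$ be distinct and that all $c_\alpha$ be nonzero. These conditions are dense, as one sees by adding small cut-off quadratic and cubic forms. They are open, because they force the $\lambda_i$ to be distinct, so the critical points and principal axes vary continuously.

Covariant differentiation gives $\nabla f_1=2\nabla_vv$ and $f_2=2\nabla^2h(v,v)$, and then

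$$f_3=2\nabla^3h(v,v,v)+4|\nabla_vv|^2.$$

Since $v_i=\lambda_ix_i+O(|x|^2)$, the algebra $\mathcal A$ contains

$$f_3-\Gamma(f_1,f_1)=2\nabla^3h(v,v,v)=12\sum_{|\alpha|=3}c_\alpha\lambda^\alpha x^\alpha+O(|x|^4).$$

Modulo terms of order four, $\Gamma(h,\cdot)$ multiplies $x^\alpha$ by $\alpha\cdot\lambda$. Apply it repeatedly and invert the resulting Vandermonde matrix. This shows that $\mathcal A$ contains a function $x^\alpha+O(|x|^4)$ for every $|\alpha|=3$. Each $x_iw_0$ is a cubic form up to $O(|x|^4)$, so (S) holds at $x_0$. $\square$
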